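# The worst-case speed of the Expectation Maximization algorithm under a logarithmic Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case speed of the Expectation Maximization (EM) algorithm under the extended log-Sobolev inequality. The complete log-likelihood is assumed smooth in the parameter and in the $d$ latent variables separately, with condition numbers $\kappa_\theta$ and $\kappa_x$. Caprio and Johansen proved exponential convergence on the time scale $\kappa_\theta$, and Euclidean alternating minimization suggests $\min\{\kappa_\theta,\kappa_x\}$. We show that the true time scale is $\min\{\kappa_\theta,\sqrt{\kappa_\theta\kappa_x}\log(2d)\}$, up to universal constants when $d\ge\kappa_\theta$ and up to a factor $\log\kappa_\theta$ otherwise. When $\kappa_\theta$ is unrestricted, reducing the error from $\Delta$ to $\varepsilon$ takes $\Theta(\kappa_x\log(\Delta/\varepsilon)+\kappa_x^2d/\varepsilon)$ iterations in the worst case. We also construct models on which EM needs order $1/\varepsilon$ iterations, while $O(\log(1/\varepsilon))$ suffice once the exact E-step is replaced by a single Langevin step.

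## 1 Introduction

### 1.1 The EM algorithm and its two condition numbers

Fix the data, and let $\rho_\theta(x)=e^{\ell(\theta,x)}$ be the complete likelihood of a model with parameter $\theta\in\mathbb R^{d_\theta}$ and latent variables $x\in\mathbb R^d$. Write $Z_\theta=\int\rho_\theta$ for the marginal likelihood, $Z_\star=\sup_\theta Z_\theta$, and $\pi_\theta=\rho_\theta/Z_\theta$ for the posterior. EM (Dempster et al., 1977) alternately minimizes the free energy
$$F(\theta,q)=\mathsf{KL}(q\|\pi_\theta)-\log Z_\theta,\qquad F_\star:=\inf F=-\log Z_\star,$$
in its two arguments (Neal and Hinton, 1998). Starting from $\theta_0$, it sets
$$q_k=\pi_{\theta_k}\quad\text{(E-step)},\qquad\theta_{k+1}\in\operatorname*{arg\,min}_\theta F(\theta,q_k)\quad\text{(M-step)}.$$
We measure its error by $\Delta_k:=F(\theta_k,q_k)-F_\star=\log(Z_\star/Z_{\theta_k})$.

Consider first a function of two Euclidean blocks that satisfies a Polyak–Łojasiewicz inequality with constant $\lambda$. Suppose it is $L_\theta$-smooth in one block and $L_x$-smooth in the other, and put $\kappa_\theta=L_\theta/\lambda$ and $\kappa_x=L_x/\lambda$. By the descent lemma, each cycle of alternating minimization multiplies the error by at most $(1-1/\kappa_\theta)(1-1/\kappa_x)$. The better block therefore sets the speed.

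Caprio and Johansen (2024), henceforth CJ, carried this argument over to EM using the extended log-Sobolev inequality. The M-step gives the factor $1-1/\kappa_\theta$ (CJ, Proposition 4). They compare the E-step with a Langevin step of size $h$, which gives further contraction but leaves a remainder of order at least $L_x^2dh^2$ (CJ, Theorem 8). They leave open how much this gains asymptotically. We ask what smoothness in the latent variables is worth to EM, whatever the method of proof.

### 1.2 Relevant literature

For Euclidean alternating minimization under block smoothness, see Beck and Tetruashvili (2013), Beck (2015), Tupitsa et al. (2019) and Both (2022). The local rate of EM is classically given by the fraction of missing information (Dempster et al., 1977), and Kunstner et al. (2021) give non-asymptotic versions for exponential families. These results do not relate that fraction to $\kappa_\theta$ and $\kappa_x$.

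The extended log-Sobolev inequality is due to Caprio et al. (2025), and CJ is the closest work to ours. For coordinate ascent variational inference, Lavenant and Zanella (2024) use joint log-concavity, while Caprio et al. (2026) use cross-smoothness and a weak interaction condition. We assume none of these.

Our lower bounds start from the familiar fact that a rapidly oscillating perturbation has far more Fisher information than relative entropy; see, for example, Wibisono (2025, Appendix D). The difficulty is to sustain this gap along a whole EM trajectory, against a global M-step, while the functional inequality holds everywhere. Ma et al. (2019) separate EM from Langevin sampling on a non-convex mixture problem. In our separation the marginal log-likelihood is a concave quadratic.

### 1.3 A worst-case analysis of the EM algorithm

**Assumption 1.** The function $\ell$ is twice continuously differentiable, $Z_\star<\infty$, every $\pi_\theta$ has finite second moments, and every M-step has a solution. Any solution may be selected.

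**Assumption 2 (Block smoothness).** In operator norm, $\|\nabla_\theta^2\ell\|\le L_\theta$ and $\|\nabla_x^2\ell\|\le L_x$ everywhere.

Assumption 2 is the hypothesis of the Euclidean argument above. It is weaker than CJ's Assumption 2, which makes the *full* gradient Lipschitz in each argument and so also bounds $\nabla_x\nabla_\theta\ell$. Section 3 describes what such a mixed bound adds.

Under Assumption 2, $\ell$ grows at most quadratically in $x$. So does $\nabla_\theta\ell$, by comparison with a difference quotient. Hence $F(\cdot,q)$ can be differentiated under the integral and has an $L_\theta$-Lipschitz gradient. Let $I(q\|p)=\int\|\nabla\log(q/p)\|^2\,dq$.

**Definition 1 (Extended log-Sobolev inequality).** The model satisfies this inequality with constant $\lambda>0$ if
$$2\lambda\{F(\theta,q)-F_\star\}\le\Big\|\int\nabla_\theta\ell(\theta,x)\,q(dx)\Big\|^2+I(q\|\pi_\theta)\tag{1}$$
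for all $\theta$ and all weakly differentiable densities $q$ with finite second moments.

Let $\mathcal C(\kappa_\theta,\kappa_x,d)$ be the class of models, with any $d_\theta$, that satisfy Assumptions 1–2 and (1) for some $\lambda$, with $L_\theta\le\kappa_\theta\lambda$ and $L_x\le\kappa_x\lambda$. We take $\kappa_\theta,\kappa_x\ge20$ throughout, and $c,C$ denote positive universal constants. The proof of CJ's Proposition 4 uses only the bound on $\nabla_\theta^2\ell$, so on this class it gives
$$\Delta_k-\Delta_{k+1}\ge\Delta_k/\kappa_\theta.\tag{2}$$

We reach three conclusions.

1. The time scale $\kappa_\theta$ in (2) can be improved to the geometric mean $\sqrt{\kappa_\theta\kappa_x}$, times a logarithm. Both the geometric mean and a factor $\log d$ are necessary. In particular, (2) is the best dimension-free bound up to constants, even when $\kappa_x=20$ (Corollary 9).
2. Without control of $\kappa_\theta$, a Langevin-type remainder is unavoidable, including its dependence on $\kappa_x$ and $d$, although the E-step is exact (Corollary 10).
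3. An inexact E-step can be exponentially faster than the exact one (Theorem 11).

We use the following standard inequalities (Bakry and Émery, 1985; Otto and Villani, 2000). If a density $p$ satisfies $-\nabla^2\log p\succeq\frac12\mathrm{Id}$, then for all $q$ and all Lipschitz $\phi$,
$$\tfrac14W_2(q,p)^2\le\mathsf{KL}(q\|p)\le I(q\|p),\qquad\operatorname{Var}_p(\phi)\le2\operatorname{Lip}(\phi)^2.\tag{3}$$

## 2 Upper and lower bounds for EM and Langevin EM

### 2.1 Upper bounds for EM

Here the model is any member of $\mathcal C(\kappa_\theta,\kappa_x,d)$, and we set $L_\theta=\kappa_\theta\lambda$ and $L_x=\kappa_x\lambda$. We first show that a bound of the shape found by CJ holds under block smoothness alone. The next lemma is a deterministic counterpart of the Langevin estimate of Vempala and Wibisono (2019) on which they rely.

**Lemma 1.** *Let $p=e^{-V}$ and $\tilde p=e^{-\tilde V}$ be $C^2$ densities on $\mathbb R^d$ with finite second moments and $\|\nabla^2V\|,\|\nabla^2\tilde V\|\le L$. For $0<h\le1/(4L)$,*
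$$\mathsf{KL}(p\|\tilde p)\ge\tfrac78h\,I(p\|\tilde p)-4h^2L^2d.$$

*Proof.* Put $u=\tilde V-V$. Since $\|h\nabla^2u\|\le1/2$, the map $\Psi(x)=x-h\nabla u(x)$ is a diffeomorphism. The relative entropy of $\Psi_\#p$ with respect to $\tilde p$ is non-negative, so
$$0\le E_p\{\tilde V\circ\Psi-V-\log\det(\mathrm{Id}-h\nabla^2u)\}.$$
Apply Taylor's formula to $\tilde V$, and use $-\log(1-a)\le a+a^2$ for $|a|\le1/2$. This gives
$$0\le\mathsf{KL}(p\|\tilde p)+hE_p\{\operatorname{tr}\nabla^2u-\nabla\tilde V\cdot\nabla u\}+\tfrac12Lh^2I(p\|\tilde p)+4h^2L^2d.$$
Integration by parts gives $E_p\operatorname{tr}\nabla^2u=E_p\nabla V\cdot\nabla u$. The expectation in the display therefore equals $-I(p\|\tilde p)$, and $Lh/2\le1/8$ finishes the proof. ∎

**Proposition 2.** *If $\Delta_{k+1}>0$, then*
$$\Delta_k-\Delta_{k+1}\ge\frac{\Delta_{k+1}}{\max\{4\kappa_x,\ 8\kappa_x^2d/\Delta_{k+1}\}}.$$

*Proof.* The parameter gradient vanishes at $(\theta_{k+1},q_k)$, so (1) gives $I(q_k\|q_{k+1})\ge2\lambda\Delta_{k+1}$. The E-step lowers $F$ by $\mathsf{KL}(q_k\|q_{k+1})$. By Lemma 1,
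$$\Delta_k-\Delta_{k+1}\ge\tfrac74h\lambda\Delta_{k+1}-4h^2L_x^2d.$$
For $h=\min\{1/(4L_x),\lambda\Delta_{k+1}/(8L_x^2d)\}$, the right side is at least $h\lambda\Delta_{k+1}$. ∎

This bound degenerates as the error tends to zero. For a better exponential rate we use the two smoothness constants together. They do not bound the mixed derivative of $\ell$, but they bound its difference quotients up to a logarithm.

Translate the parameter so that $\theta_k=0$. For a unit vector $v$ and $t>0$, put
$$D_t(x)=\frac{\ell(tv,x)-\ell(0,x)}t,\qquad G=\sqrt{L_\theta L_x},\qquad r=\sqrt{\frac{d+2\Delta_k}{L_\theta}}.$$

**Lemma 3.** *For $t,t'>0$,*
$$\|D_t-D_{t'}\|_\infty\le\tfrac12L_\theta|t-t'|,\qquad\|\nabla D_t\|_{L^2(q_k)}\le5G\{1+\log^+(r/t)\}.$$

*Proof.* The first bound follows from $D_t(x)=\int_0^1v\cdot\nabla_\theta\ell(atv,x)\,da$.

We also have $\|\nabla^2D_t\|\le2L_x/t$. Landau's inequality $\|\nabla\phi\|_\infty^2\le2\|\phi\|_\infty\|\nabla^2\phi\|_\infty$ holds in every dimension, by restriction to lines. Hence
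$$\|\nabla D_t-\nabla D_{2t}\|_\infty^2\le2\cdot\frac{L_\theta t}2\cdot\frac{3L_x}t=3G^2.\tag{4}$$

The function $F(\cdot,q_k)-F_\star$ is non-negative and $L_\theta$-smooth, so its gradient at $0$ has norm at most $\sqrt{2L_\theta\Delta_k}$. Therefore
$$\mathsf{KL}(q_k\|\pi_{tv})\le F(tv,q_k)-F_\star\le2\Delta_k+L_\theta t^2.$$
For $t\ge r$, Lemma 1 with $h=1/(4L_x)$ now gives
$$t^2\|\nabla D_t\|_{L^2(q_k)}^2=I(q_k\|\pi_{tv})\le5L_x(d+2\Delta_k+L_\theta t^2)\le10G^2t^2.$$
For $t<r$, apply (4) successively $\lceil\log_2(r/t)\rceil$ times, and use $\sqrt{10}+\sqrt3<5$. ∎

**Theorem 4.** *Let $\Lambda=9+\log(d\kappa_\theta)$. For all $k$,*
$$\Delta_k-\Delta_{k+1}\ge\frac{\Delta_k}{168\,\Lambda\sqrt{\kappa_\theta\kappa_x}}.$$

The proof, in Appendix B, applies (1) at an auxiliary pair rather than at an EM iterate. Its parameter is a proximal version of the M-step. Its distribution is a small tilt of $q_k$, which removes the scales at which the logarithm in Lemma 3 diverges.

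### 2.2 Lower bounds for EM

All our examples have a scalar parameter and the form
$$\rho_\theta(x)=e^{-\mu\theta^2/2}\pi_\theta(x),\qquad0<\mu\le1.\tag{5}$$
The marginal likelihood is that of one observation $y=0$ from $\mathcal N(\theta,1/\mu)$, and $\Delta_k=\mu\theta_k^2/2$. Lower bounds on $\Delta_k$ are thus also lower bounds on the parameter error. It remains to choose the completion $\pi_\theta$.

**Definition 2.** A smooth family $(\pi_\theta)_{\theta\in\mathbb R}$ of positive densities is *$K$-admissible* if, for all $\theta$:

- (a) $\frac12\mathrm{Id}\preceq-\nabla_x^2\log\pi_\theta\preceq2\,\mathrm{Id}$;
- (b) $|\partial_\theta^2\log\pi_\theta|\le K$;
- (c) $|\int\partial_\theta\log\pi_\theta\,dq|^2\le4I(q\|\pi_\theta)$ for all $q$ as in Definition 1.

Condition (c) holds when the posterior is transported at bounded speed as $\theta$ varies. The next lemma shows that this suffices for (1), whereas EM is slowed by the speed of the posterior in relative entropy.

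**Lemma 5.** *Let $(\pi_\theta)$ be $K$-admissible.*

*(i) The model (5) satisfies Assumptions 1–2 and (1), with $L_\theta=K+1$, $L_x=2$ and $\lambda=\mu/10$.*

*(ii) Let $a\ge2\mu$ and $\mu|\theta_0|<b\le\infty$. Suppose that*
$$\mathsf{KL}(\pi_\theta\|\pi_{\theta'})\ge\min\{a|\theta-\theta'|^2,\ b|\theta-\theta'|\}\quad\text{whenever }|\theta|,|\theta'|\le|\theta_0|.$$
*Then $\Delta_{k+1}\ge(1-\mu/a)^2\Delta_k\ge e^{-4\mu/a}\Delta_k$ for all $k$.*

*Proof.* Here $F_\star=0$ and $F(\theta,q)=\mu\theta^2/2+\mathsf{KL}(q\|\pi_\theta)$. This is coercive in $\theta$, so M-steps exist. The smoothness bounds follow from (a) and (b). Since $\partial_\theta F=\mu\theta-\int\partial_\theta\log\pi_\theta\,dq$, condition (c) and (3) give
$$2\mu F=\mu^2\theta^2+2\mu\,\mathsf{KL}(q\|\pi_\theta)\le2(\partial_\theta F)^2+10I(q\|\pi_\theta).$$
This proves (i).

For (ii), let $s=|\theta_{k+1}-\theta_k|$. The inequality $F(\theta_{k+1},q_k)\le F(\theta_k,q_k)$ shows that $|\theta_{k+1}|\le|\theta_k|$ and that
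$$\mathsf{KL}(\pi_{\theta_k}\|\pi_{\theta_{k+1}})\le\tfrac\mu2(\theta_k^2-\theta_{k+1}^2)\le\mu|\theta_k|s.$$
As $\mu|\theta_k|<b$, this forces $s\le\mu|\theta_k|/a$. ∎

We need two admissible families. The first adds small travelling waves to a Gaussian. A wave of spatial frequency $\omega$ moves about $\omega$ times faster in $\sqrt{\mathsf{KL}}$ than in $W_2$. One wave is not enough, because the M-step can jump a whole period at no cost. We block such jumps with slower waves, arranged in a lacunary sum of Weierstrass type.

**Proposition 6.** *There is a universal $c_1>0$ with the following property. For every $d\ge1$ and $\omega=8^n$, $n\ge1$, there is a $C\omega^4$-admissible family on $\mathbb R^d$ such that, for all $\theta,\theta'$,*
$$\mathsf{KL}(\pi_\theta\|\pi_{\theta'})\ge c_1\min\Big\{\omega^2|\theta-\theta'|^2,\ \frac{\sqrt d}{\omega}|\theta-\theta'|\Big\},\qquad\mathsf{KL}(\pi_\theta\|\pi_{\theta'})\ge\frac{|\theta-\theta'|^2}{16}.$$

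The second family uses high dimension to obtain the same local separation with less curvature in $\theta$. It is built from a smoothed version of $ty\log(t^2+y^2)$, the classical function with bounded pure second derivatives and an unbounded mixed one.

**Proposition 7.** *There is a universal $c_2>0$ with the following property. For every $d\ge55$ and $\omega\ge6$, there is an $(\omega^4/\log^2d+\omega^2)$-admissible family on $\mathbb R^d$ such that*
$$\mathsf{KL}(\pi_\theta\|\pi_{\theta'})\ge c_2\omega^2|\theta-\theta'|^2$$
*for all $\theta,\theta'$ in a neighbourhood of $0$.*

The two propositions are proved in Appendices C and D.

**Theorem 8.** *In each case below, $\mathcal C(\kappa_\theta,\kappa_x,d)$ contains a model of the form (5) on which every EM sequence with $\Delta_0\le\Delta$ satisfies*
$$\Delta_k\ge e^{-Ck/T}\Delta_0\quad\text{for all }k.$$

*(i) $\Delta>0$ is arbitrary, and $T=\min\{\kappa_\theta,\ \sqrt{\kappa_\theta\kappa_x},\ \kappa_x+\kappa_x^2d/\Delta\}$.*

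*(ii) $\Delta>0$ is small enough in terms of $(\kappa_\theta,\kappa_x,d)$, and $T=\min\{\kappa_\theta,\ \sqrt{\kappa_\theta\kappa_x}\log(2d)\}$.*

*Proof.* We fix a small universal constant $c_0$ and then a large one $C_0$.

Suppose first that $T\le C_0\kappa_x$, so that $T\le C_0\min\{\kappa_\theta,\kappa_x\}$. The family $\mathcal N(\theta e_1,\mathrm{Id})$ is $1$-admissible, by (3). With $\mu=20/\min\{\kappa_\theta,\kappa_x\}$, Lemma 5(i) puts the model in the class. EM reads $\theta_{k+1}=\theta_k/(1+\mu)$, which gives the claim.

Now suppose that $T>C_0\kappa_x$, and take $\mu=20/\kappa_x$. Since $\kappa_\theta\ge\kappa_x$, any $K$-admissible family with $K\le\kappa_\theta/\kappa_x$ gives a model in the class. Let $\omega$ be the largest power of $8$ with $\omega^2\le c_0T/\kappa_x$. For $C_0$ large we have $\omega\ge8$ and $\min\{c_1,c_2\}\omega^2\ge2$. Moreover $\mu/\omega^2\le C/T$.

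In case (i), use Proposition 6. Then $K\le Cc_0^2\kappa_\theta/\kappa_x$, which is small enough for $c_0$ small. Since $T\ge2\kappa_x$, the definition of $T$ gives $\Delta\le2\kappa_x^2d/T$. Hence
$$\mu^2\theta_0^2=2\mu\Delta_0\le80\kappa_xd/T\le80c_0d/\omega^2<c_1^2d/\omega^2.$$
Lemma 5(ii) applies with $a=c_1\omega^2$ and $b=c_1\sqrt d/\omega$.

Case (ii) follows from case (i) when $d<55$. Otherwise use Proposition 7, for which $K\le(4c_0^2+c_0)\kappa_\theta/\kappa_x$. For $\Delta$ small, Lemma 5(ii) applies with $a=c_2\omega^2$ and $b=\infty$. ∎

Let $T_\star$ be the infimum of all $T$ such that $\Delta_k\le e^{-k/T}\Delta_0$ for every $k$ and every EM sequence of every model in $\mathcal C(\kappa_\theta,\kappa_x,d)$. Combining (2) with Theorems 4 and 8(ii) gives the following.

**Corollary 9.**
$$c\min\{\kappa_\theta,\sqrt{\kappa_\theta\kappa_x}\log(2d)\}\ \le\ T_\star\ \le\ C\min\{\kappa_\theta,\sqrt{\kappa_\theta\kappa_x}\log(d\kappa_\theta)\}.$$
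*The two sides agree up to constants when $d\ge\kappa_\theta$. For every $\kappa_x\ge20$, $\sup_dT_\star$ is of order $\kappa_\theta$.*

The lower bound holds on a fixed model for all $k$. It therefore cannot be avoided by allowing a larger prefactor or a burn-in period.

We next count iterations. Let $N(\Delta,\varepsilon)$ be the worst-case number of iterations needed to pass from $\Delta_0\le\Delta$ to $\Delta_k\le\varepsilon$ on $\mathcal C(\kappa_\theta,\kappa_x,d)$. For $\beta\ge1$, put
$$T_\beta(u)=\min\{\kappa_\theta,\ \beta\sqrt{\kappa_\theta\kappa_x},\ \kappa_x+\kappa_x^2d/u\}.$$

**Corollary 10.** *For $0<\varepsilon\le\Delta/2$ and $\Lambda$ as in Theorem 4,*
$$c\int_\varepsilon^\Delta T_1(u)\frac{du}u\le N(\Delta,\varepsilon)\le C\int_\varepsilon^\Delta T_\Lambda(u)\frac{du}u.$$
*In particular, if $\kappa_\theta\ge\kappa_x(1+\kappa_xd/\varepsilon)^2$, then up to universal constants*
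$$N(\Delta,\varepsilon)\asymp\kappa_x\log\frac\Delta\varepsilon+\frac{\kappa_x^2d}\varepsilon.$$

*Proof.* By (2), Proposition 2 and Theorem 4, $\Delta_k\ge\{1+c/T_\Lambda(\Delta_{k+1})\}\Delta_{k+1}$. So at most $CT_\Lambda(u)$ of the $\Delta_k$ lie in $(u,2u]$. Summing over $u=2^j\varepsilon<\Delta$, and using $T_\Lambda(2u)\le T_\Lambda(u)\le2T_\Lambda(2u)$, gives the upper bound.

Theorem 8(i) gives $N\ge cT_1(u)\log(u/\varepsilon)$ for each $u\in[2\varepsilon,\Delta]$. Put $A=\min\{\kappa_\theta,\sqrt{\kappa_\theta\kappa_x}\}$ and $B=\kappa_x^2d$, so that
$$T_1(u)\le\min\{A,\kappa_x\}+\min\{A,B/u\}.$$
The first term contributes at most $T_1(\Delta)\log(\Delta/\varepsilon)$ to the integral. Let $u_\star$ be the point of $[2\varepsilon,\Delta]$ nearest to $B/A$. Splitting the integral at $u_\star$, the second term contributes at most $T_1(u_\star)\{2\log(u_\star/\varepsilon)+1\}$. Both contributions are at most $CN$.

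Under the last hypothesis, $T_1(u)=T_\Lambda(u)=\kappa_x+B/u$ for all $u\ge\varepsilon$. ∎

### 2.3 Langevin EM

Langevin EM (Kuntz et al., 2023; CJ, Algorithm 3) keeps the exact M-step. It replaces the E-step by $q_{k+1}=\operatorname{Law}(X_{k+1})$, where
$$X_{k+1}=X_k+h\nabla_x\ell(\theta_{k+1},X_k)+\sqrt{2h}\,\xi_k,\qquad X_k\sim q_k,$$
and $\xi_k$ is an independent standard normal vector.

CJ rank this algorithm below EM, while cautioning that the ranking compares only upper bounds. On the models of Proposition 6 the order is reversed. The exact E-step reproduces the waves that hold the parameter in place, whereas the Gaussian noise smooths them away.

**Theorem 11.** *For every small enough $\varepsilon>0$, there is a model with $d=d_\theta=1$, $\lambda=1/320$ and $L_x=2$ on which the following hold, from $\theta_0=1$ and $q_0=\pi_1$.*

*(i) EM needs at least $c/\varepsilon$ iterations to reach $\log(Z_\star/Z_{\theta_k})\le\varepsilon$.*

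*(ii) Langevin EM with $h=1/8$ satisfies $\log(Z_\star/Z_{\theta_k})\le Ce^{-ck}+C\varepsilon^{3/2}$. In particular, its error is at most $\varepsilon$ for all $k\ge C\log(1/\varepsilon)$.*

The proof is in Appendix E.

## 3 Discussion

The Euclidean principle that alternating minimization runs at the speed of its better block holds for EM in one direction only. A well-conditioned parameter block is enough, by (2). A well-conditioned latent block can reduce the dependence on $\kappa_\theta$ to its square root, but no further, and even this gain disappears as $d\to\infty$. Neither multimodality nor slow posterior mixing is responsible: in every example the marginal likelihood is Gaussian and all posteriors are strongly log-concave with condition number at most $4$.

Suppose one also assumes $\|\nabla_x\nabla_\theta\ell\|\le\kappa_{\theta x}\lambda$, with $\kappa_{\theta x}\ge20$. This adds $\kappa_{\theta x}$ to each of our minima. For the upper bound, take $M=\kappa_{\theta x}\lambda$ in (6) below and apply (1) at $(\vartheta,q_k)$. This gives $2\lambda(\Delta_k-\delta)\le2M^2s^2\le4M\delta$, so $\delta\ge\Delta_k/(1+2\kappa_{\theta x})$. For the lower bound, both of our families have mixed derivatives of size $O(\omega^2)$. The proof of Theorem 8 therefore goes through with $\min\{T,\kappa_{\theta x}\}$ in place of $T$, taking $\mu=20/\min\{\kappa_\theta,\kappa_x,\kappa_{\theta x}\}$ in the Gaussian case. Thus the Langevin remainder can be removed under CJ's stronger smoothness assumption, but only because that assumption controls the mixed block.

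Some questions remain. When $d$ is small compared with every power of $\kappa_\theta$, our logarithms $\log(2d)$ and $\log(d\kappa_\theta)$ differ, and we do not know which is correct. We have not optimized constants or quantified the neighbourhood in Proposition 7. Finally, our completions are designed to be hard. They show what the hypotheses can guarantee, and we do not claim that they are typical of applications.

# Appendices

## A Notation

| Symbol | Meaning |
|---|---|
| $\ell,\ Z_\theta,\ \pi_\theta$ | Complete log-likelihood, marginal likelihood, posterior |
| $F,\ \Delta_k$ | Free energy, and the error after $k$ EM iterations |
| $\mathsf{KL},\ I,\ W_2$ | Relative entropy, relative Fisher information, Wasserstein-2 distance |
| $\kappa_\theta,\ \kappa_x$ | Bounds on $L_\theta/\lambda$ and $L_x/\lambda$ |
| $\gamma,\ \gamma_d,\ \Phi$ | Standard normal densities on $\mathbb R$ and $\mathbb R^d$, and the distribution function on $\mathbb R$ |
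| $\pi$ (no subscript) | The numerical constant |

## B Proof of Theorem 4

If $\kappa_\theta\le\kappa_x$, the claim follows from (2). So assume $\lambda\le L_x\le L_\theta$. Translate so that $\theta_k=0$, and write $q=q_k$, $\Delta=\Delta_k$ and $\delta=\Delta_k-\Delta_{k+1}$. We may assume $\Delta>0$. By the optimality of the M-step, $F(\theta,q)-F_\star\ge\Delta-\delta$ for all $\theta$.

**The test parameter.** For $M>0$, let $\vartheta$ minimize $F(\cdot,q)+\frac M2\|\cdot\|^2$, and put $s=\|\vartheta\|$. Then
$$Ms^2\le2\delta,\qquad\|\nabla_\theta F(\vartheta,q)\|=Ms,\qquad F(\vartheta,q)-F_\star\ge\Delta-\delta.\tag{6}$$
We have $s>0$, since otherwise (1) at $(0,q)$ would give $\Delta=0$. Take $M=G\Lambda\ge9G$, and define $D_t$ using $v=\vartheta/s$.

**The test distribution.** Let $\tau=\max\{s,\sqrt{L_x}/L_\theta\}$ if $\Delta\le1$, and $\tau=s$ otherwise. Let $\tilde q\propto q\,e^{s(D_s-D_\tau)}$. We claim that
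$$\tilde q\le3q,\qquad\|\nabla_\theta F(\vartheta,\tilde q)\|\le3Ms,\qquad F(\vartheta,\tilde q)-F_\star\ge\Delta-5\delta.\tag{7}$$
If $\tau=s$, then $\tilde q=q$ and (7) follows from (6). Otherwise $\Delta\le1$ and $s<\tau=\sqrt{L_x}/L_\theta$. Lemma 3 then gives
$$|\log(\tilde q/q)|\le sL_\theta\tau=s\sqrt{L_x}\le1.$$
Hence $\tilde q\le3q$ and $|\tilde q/q-1|\le2s\sqrt{L_x}$.

For a unit vector $w$ and $t=\pm L_\theta^{-1/2}$, Taylor's formula gives
$$E_q\exp\{t\,w\cdot\nabla_\theta\ell(0,\cdot)\}\le e^{1/2}Z_{tw}/Z_0\le e^{3/2}.$$
Since $|y|\le\cosh y$, it follows that $E_q|w\cdot\nabla_\theta\ell(0,\cdot)|\le5\sqrt{L_\theta}$. As $L_\theta s\le\sqrt{L_\theta}$, we get $E_q|w\cdot\nabla_\theta\ell(\theta,\cdot)|\le6\sqrt{L_\theta}$ whenever $\|\theta\|\le s$. For such $\theta$, therefore,
$$\|\nabla_\theta F(\theta,\tilde q)-\nabla_\theta F(\theta,q)\|\le12Gs\le2Ms.$$
This gives the second part of (7). Now integrate along the segment from $0$ to $\vartheta$, and use $F(0,\tilde q)\ge F(0,q)$. We obtain $F(\vartheta,\tilde q)\ge F(\vartheta,q)-2Ms^2$, which with (6) gives the third part.

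**Conclusion.** Since $\pi_\vartheta/\tilde q\propto e^{sD_\tau}$, we have $I(\tilde q\|\pi_\vartheta)\le3s^2\|\nabla D_\tau\|_{L^2(q)}^2$. Apply (1) at $(\vartheta,\tilde q)$, and use (7) and Lemma 3:
$$2\lambda(\Delta-5\delta)\le9M^2s^2+75G^2s^2\{1+\log^+(r/\tau)\}^2.\tag{8}$$
Define $\bar s$ by $84M^2\bar s^2=\lambda\Delta$. If $s\ge\bar s$, then (6) gives $\delta\ge\lambda\Delta/(168M)$, which is the theorem.

If $s<\bar s$, we check that $s\{1+\log^+(r/\tau)\}\le\Lambda\bar s$.

- When $\Delta\le1$, this follows from $(r/\tau)^2\le3dL_\theta/L_x\le3d\kappa_\theta$.
- When $\Delta>1$, we have $\tau=s$, and $s\mapsto s\{1+\log^+(r/s)\}$ is non-decreasing. Also $(r/\bar s)^2\le252\,d\kappa_x\Lambda^2$. Hence $1+\log^+(r/\bar s)\le\Lambda/2+\log\Lambda\le\Lambda$.

The right side of (8) is thus at most $84M^2\bar s^2=\lambda\Delta$. So $\delta\ge\Delta/10$, which is stronger than required. ∎

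## C Proof of Proposition 6

Fix a smooth function $\chi$ that equals $1$ on $[-5,5]$ and vanishes outside $[-6,6]$. For a small universal $\eta>0$, define
$$W(t,x)=\frac\eta{\sqrt\omega}\sum_{j=n}^{3n}2^{-5j/2}\sin(2^jx-8^jt),\qquad S(t,x)=\chi(x-t)W(t,x),$$
and define $p_t$ and $R$ by
$$p_t(x)=\gamma(x-t)+\partial_xS(t,x)=\gamma(x-t)\{1+R(t,x)\}.$$
Each $p_t$ integrates to one. The family is $\pi_\theta=p_{\theta/\sqrt d}^{\otimes d}$.

**Conditions (a) and (b).** Since $2^{3n}=\omega$, summing a geometric series gives
$$|\partial_t^a\partial_x^bW|\le\frac\eta{\sqrt\omega}\sum_{j=n}^{3n}2^{j(3a+b-5/2)}\le C_{a,b}\,\eta\,\omega^{(3a+b-3)_+}.$$
By Leibniz's rule the same bound holds for $S$. Because $S$ vanishes for $|x-t|\ge6$, we also get
$$|\partial_t^a\partial_x^bR|\le C_{a,b}\,\eta\,\omega^{(3a+b-2)_+}.$$
In particular, $R$, $\partial_xR$, $\partial_x^2R$ and $\partial_tS$ are $O(\eta)$. Furthermore $\partial_tR=O(\omega)$, $\partial_t\partial_xR=O(\omega^2)$ and $\partial_t^2R=O(\omega^4)$.

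For $\eta$ small, it follows that $p_t>0$, that $-\partial_x^2\log p_t\in[1/2,2]$, and that $|\partial_t^2\log p_t|\le C\omega^4$. With the scaling $t=\theta/\sqrt d$, these bounds pass unchanged to $\pi_\theta$.

**Condition (c).** We have $\partial_tp_t=-\partial_x(p_tv_t)$, where
$$v_t(x)=\frac{1-\partial_tS(t,x)/\gamma(x-t)}{1+R(t,x)}.$$
This function is smooth, equals $1$ outside a compact set, and lies in $[1/2,2]$ for $\eta$ small. Put $u(x)=d^{-1/2}(v_t(x_1),\dots,v_t(x_d))$. Then $\|u\|\le2$ and
$$\partial_\theta\log\pi_\theta=-\nabla\cdot u-u\cdot\nabla\log\pi_\theta.$$
If $q$ has finite second moments and $I(q\|\pi_\theta)<\infty$, then $\nabla q$ is integrable. Integration by parts gives
$$\int\partial_\theta\log\pi_\theta\,dq=\int u\cdot\nabla\log(q/\pi_\theta)\,dq,$$
and (c) follows from the Cauchy–Schwarz inequality.

**Separation.** Let $s=|t-t'|$ and $\mathcal K=\mathsf{KL}(p_t\|p_{t'})$. The mean of $p_t$ has derivative $\int v_tp_t\ge1/2$, so (3) gives
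$$\mathcal K\ge s^2/16.\tag{9}$$
For $s\ge1/\omega$, this implies $\mathcal K\ge s/(16\omega)$.

For $0<s<1/\omega$, let $j$ be the largest index in $[n,3n]$ with $8^js\le1$. Then $8^j\ge\min\{\omega^3,1/(8s)\}$. On $J=[t-\pi,t+\pi]$, both cut-offs $\chi(\cdot-t)$ and $\chi(\cdot-t')$ equal one. By orthogonality of the frequencies,
$$\int_J(p_t-p_{t'})e^{i2^jx}dx=\int_J\{\gamma(x-t)-\gamma(x-t')\}e^{i2^jx}dx+\frac{\pi\eta}{\sqrt{8^j\omega}}\big(e^{i8^jt}-e^{i8^jt'}\big).$$
The Gaussian term has modulus at most $s\|\gamma'\|_1\le s$, and $|e^{i8^jt}-e^{i8^jt'}|\ge8^js/2$. Pinsker's inequality and (9) now give
$$\eta s\sqrt{8^j/\omega}\le\|p_t-p_{t'}\|_1+s\le6\sqrt{\mathcal K}.$$

Thus $\mathcal K\ge c_1\min\{\omega^2s^2,s/\omega\}$ for all $s$, with $c_1=\eta^2/288$. Multiplying this bound and (9) by $d$, with $s=|\theta-\theta'|/\sqrt d$, proves the proposition. ∎

## D Proof of Proposition 7

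Call a function on $\mathbb R^d$ *periodic* if it is invariant under the lattice $\Gamma=(2\pi/\omega)\mathbb Z^d$. We first show that (3) improves for periodic observables, with constants independent of $d$. The proof splits a measure into a marginal and its conditionals, in the spirit of Grunewald et al. (2009).

**Lemma 12.** *Let $\omega\ge6$, and let $p\propto\gamma_de^U$ with $U$ smooth, periodic and $\|\nabla^2U\|\le1/2$. For every periodic Lipschitz $\phi$ and every $q$ as in Definition 1,*
$$\operatorname{Var}_p(\phi)\le\frac{4\pi}{\omega^2}\operatorname{Lip}(\phi)^2,\qquad|E_q\phi-E_p\phi|\le\frac{36}{\omega^2}\operatorname{Lip}(\phi)\sqrt{I(q\|p)}.$$

*Proof.* Assume $I(q\|p)<\infty$, so that $\nabla q$ is integrable. Let $\bar p$ and $\bar q$ be the periodizations of $p$ and $q$, viewed as densities on $Q=(0,2\pi/\omega)^d$.

*The marginal.* By Poisson summation, the periodization of $\gamma$ is
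$$\bar\gamma(z)=\frac\omega{2\pi}\Big\{1+2\sum_{m\ge1}e^{-m^2\omega^2/2}\cos(m\omega z)\Big\}.$$
For $\omega\ge6$ this satisfies $|(\log\bar\gamma)''|\le1/2$. So $\bar p\propto e^{\bar U}$, where $\bar U=U+\sum_i\log\bar\gamma(z_i)$ is periodic and $\|\nabla^2\bar U\|\le1$. Along each line in direction $i$, the derivative $\partial_i\bar U$ vanishes somewhere in every period. Hence $|\partial_i\bar U|\le\pi/\omega$.

Apply $\sigma=(2\pi/\omega)\Phi$ to each coordinate. This maps $\gamma_d$ to the uniform law on $Q$, with $|\sigma'|\le\sqrt{2\pi}/\omega$ and $|\sigma''|\le2/\omega$. The pull-back of $\bar p$ is proportional to $\gamma_de^{\bar U\circ\sigma}$, and
$$\|\nabla^2(\bar U\circ\sigma)\|\le\frac{2\pi}{\omega^2}+\frac\pi\omega\cdot\frac2\omega\le\frac12.$$
It therefore satisfies (3). Pulling back multiplies Lipschitz constants by at most $\sqrt{2\pi}/\omega$, and relative Fisher informations by at most $2\pi/\omega^2$. This proves the variance bound, and also
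$$|E_q\phi-E_p\phi|\le\frac{4\pi}{\omega^2}\operatorname{Lip}(\phi)\sqrt{I(\bar q\|\bar p)}.\tag{10}$$

*The conditionals.* Let $q^z$ and $p^z$ be the conditional laws of $X$ on the coset $z+\Gamma$. Differentiating the periodizations, and using $\nabla\log p(x)=\nabla U(x)-x$, gives
$$\nabla\log\frac{\bar q}{\bar p}(z)=E_{q^z}\Big\{\nabla\log\frac qp\Big\}-\big(E_{q^z}X-E_{p^z}X\big).\tag{11}$$
Since $U$ is constant on each coset,
$$E_{p^z}e^{a\cdot X}=e^{\|a\|^2/2}\prod_i\frac{\bar\gamma(z_i-a_i)}{\bar\gamma(z_i)}.$$
The logarithm of this function has Hessian at most $\frac32\mathrm{Id}$ in $a$. The variational formula for relative entropy then gives, for every $a$,
$$a\cdot(E_{q^z}X-E_{p^z}X)\le\mathsf{KL}(q^z\|p^z)+\tfrac34\|a\|^2.$$
Optimizing over $a$ yields $\|E_{q^z}X-E_{p^z}X\|^2\le3\,\mathsf{KL}(q^z\|p^z)$. By the chain rule and (3),
$$\int\mathsf{KL}(q^z\|p^z)\,\bar q(dz)\le\mathsf{KL}(q\|p)\le I(q\|p).$$
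Taking $L^2(\bar q)$ norms in (11) therefore gives $\sqrt{I(\bar q\|\bar p)}\le(1+\sqrt3)\sqrt{I(q\|p)}$. Insert this in (10), and note that $4\pi(1+\sqrt3)<36$. ∎

**The family.** Let $\eta=1/36$, and define
$$g(x)=\frac1{\sqrt d}\sum_{i=1}^d\sin(\omega x_i),\qquad H(t,y)=\log\frac{d+t^2+y^2}{1+t^2+y^2},\qquad\psi(t,y)=ty\,H(t,y),$$
$$U_\theta(x)=\frac\eta{\omega^2}\,\psi\Big(\frac{\omega^3\theta}{\log d},\,g(x)\Big),\qquad\pi_\theta\propto\gamma_de^{U_\theta}.$$
We have $\|\nabla g\|\le\omega$ and $\|\nabla^2g\|\le\omega^2/\sqrt d$. Write $\varrho^2=t^2+y^2$. Differentiation and the inequality $\log(1+a^2)\le|a|$ give
$$0\le H\le\min\{\log d,\sqrt d/\varrho\},\qquad\|\nabla H\|\le\min\{2/\varrho,\sqrt d/\varrho^2\},\qquad\|\nabla^2H\|\le4/\varrho^2.$$
Since $\log d\ge4$, it follows that
$$|\psi_{tt}|,|\psi_{yy}|\le6,\qquad|\psi_y|\le2\sqrt d,\qquad|\psi_{ty}|\le\log d+4\le2\log d.$$

**Admissibility.** The Hessian
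$$\nabla^2U_\theta=\eta\omega^{-2}(\psi_{yy}\nabla g\nabla g^\top+\psi_y\nabla^2g)$$
has norm at most $8\eta\le1/2$. This gives (a), and shows that Lemma 12 applies to $\pi_\theta$.

The function $\partial_\theta U_\theta=\eta\omega\psi_t/\log d$ is periodic and $2\eta\omega^2$-Lipschitz in $x$. Since $\partial_\theta\log\pi_\theta=\partial_\theta U_\theta-E_{\pi_\theta}\partial_\theta U_\theta$, Lemma 12 gives
$$\Big|\int\partial_\theta\log\pi_\theta\,dq\Big|\le72\eta\sqrt{I(q\|\pi_\theta)}=2\sqrt{I(q\|\pi_\theta)}.$$
This is (c). For (b), write
$$\partial_\theta^2\log\pi_\theta=\partial_\theta^2U_\theta-E_{\pi_\theta}\partial_\theta^2U_\theta-\operatorname{Var}_{\pi_\theta}(\partial_\theta U_\theta).$$
By Lemma 12, its modulus is at most $12\eta\omega^4/\log^2d+16\pi\eta^2\omega^2\le\omega^4/\log^2d+\omega^2$.

**Separation.** At $\theta=0$ we have $\pi_0=\gamma_d$, and the score is the odd function $\eta\omega\,gH(0,g)/\log d$. Under $\gamma_d$, $Eg^2=(1-e^{-2\omega^2})/2\ge0.49$ and $Eg^4\le1$. Also $|H(0,y)-\log d|\le|y|$. Hence
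$$\|gH(0,g)\|_{L^2(\gamma_d)}\ge0.7\log d-1\ge0.4\log d.$$
The Fisher information $\mathcal J$ of the family at $\theta=0$ is thus at least $0.16\,\eta^2\omega^2$.

Because $g$ is bounded, $(\theta,\theta')\mapsto\mathsf{KL}(\pi_\theta\|\pi_{\theta'})$ is smooth. It vanishes on the diagonal together with its first derivative in $\theta'$. Its second derivative in $\theta'$ equals $\mathcal J$ at the origin. By Taylor's formula, it is at least $\mathcal J|\theta-\theta'|^2/4$ on a square around the origin. ∎

## E Proof of Theorem 11

Take the family of Appendix C with $d=1$, and let $\mu=1/32$. Let $\omega=8^n$ be the largest power of $8$ with $\omega^2\le c_1^2/\varepsilon$. Lemma 5(i) gives $\lambda=1/320$ and $L_x=2$.

**EM.** By (9) and Lemma 5(ii) with $a=1/16$ and $b=\infty$, we have $\Delta_{k+1}\ge\Delta_k/4$. Since $\Delta_0=1/64$, the first iterate with $\Delta_k\le8\varepsilon$ has $\Delta_k>2\varepsilon$. At this iterate,
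$$\mu^2\theta_k^2=2\mu\Delta_k\le\varepsilon/2<c_1^2/\omega^2.$$
From there on, Lemma 5(ii) applies with $a=c_1\omega^2$ and $b=c_1/\omega$. Halving the error then takes at least $c\omega^2$ iterations, and $\omega^2\ge c/\varepsilon$.

**Langevin EM.** Up to an additive constant,
$$\ell(t,x)=-\tfrac\mu2t^2-\tfrac12(x-t)^2+\log\{1+R(t,x)\}.$$
The perturbation can be written as
$$R(t,x)=\sum_{j=n}^{3n}\operatorname{Re}\big\{A_j(x-t)e^{i(2^jx-8^jt)}\big\},\qquad A_j=\frac{\eta\,2^{-5j/2}}{\sqrt\omega}\,\frac{2^j\chi-i\chi'}\gamma.$$
The $A_j$ are supported in $[-6,6]$ and satisfy $\sum_j\|A_j\|_{C^9}\le C/\omega$. In particular $\log(1+R)=R-R^2/2+O(\omega^{-3})$.

Every term of $R$ is a smooth amplitude times $e^{imx}$ with $|m|\ge2^n$. The same is true of every term of $R^2-\frac12\sum_j|A_j(x-t)|^2$.

For $k\ge1$, $q_k$ is the convolution of a probability measure with $\mathcal N(0,1/4)$. Its derivatives up to order ten are therefore bounded by a universal constant. Nine integrations by parts against an oscillating term gain a factor $2^{-9n}=\omega^{-3}$. So, uniformly in $t$ and in $k\ge1$,
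$$\int\log(1+R)\,dq_k=-\frac14\sum_j\int|A_j(x-t)|^2q_k(dx)+O(\omega^{-3}),\tag{12}$$
$$\int\partial_x\log(1+R)\,dq_k=-\int q_k'\log(1+R)\,dx=O(\omega^{-2}).\tag{13}$$
The sum in (12) is $C\omega^{-2}$-Lipschitz in $t$.

Let $m_k=EX_k$ and $t_k=m_k/(1+\mu)$. The M-step minimizes $\frac{1+\mu}2(t-t_k)^2-\int\log(1+R)\,dq_k$. Comparing its values at $\theta_{k+1}$ and $t_k$, and using (12), gives
$$|\theta_{k+1}-t_k|^2\le C\omega^{-2}|\theta_{k+1}-t_k|+C\omega^{-3}.$$
Thus $\theta_{k+1}=m_k/(1+\mu)+O(\omega^{-3/2})$. Taking expectations in the Langevin update and using (13), we get for $k\ge1$
$$m_{k+1}=m_k-h(m_k-\theta_{k+1})+O(\omega^{-2})=\Big(1-\frac1{264}\Big)m_k+O(\omega^{-3/2}).$$

The first M-step is that of EM, so $|\theta_1|\le1$. Since $|m_0|\le C$ and $|\partial_x\log(1+R)|\le C$, we have $|m_1|\le C$. It follows that $|\theta_k|\le Ce^{-k/264}+C\omega^{-3/2}$ for all $k$. Finally,
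$$\log(Z_\star/Z_{\theta_k})=\theta_k^2/64\le Ce^{-k/132}+C\varepsilon^{3/2}.\qquad∎$$
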